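# Agglomerative Info-Clustering with a Nearly Linear Number of Entropy Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** The info-clustering hierarchy of $n$ arbitrary random variables is computed from $n\cdot\mathrm{poly}(\log n/\varepsilon)$ values of their entropy function, with every threshold accurate to a factor $1+\varepsilon$. The hierarchy is recovered exactly if the multivariate mutual informations of nested clusters differ by more than this factor. The dependence on $n$ is optimal up to logarithmic factors, whereas the published bounds for general sources are at least cubic. The algorithm is randomized and agglomerative. It rests on a bound on how often a pair of variables, sampled by conditional mutual information, straddles two clusters.

## I. Introduction

Info-clustering [1] arranges $n$ random variables into a hierarchy, whose clusters are the maximal sets with multivariate mutual information (MMI) above a threshold. The MMI [2] is the capacity of secret key agreement without helpers [3]. The hierarchy is the principal sequence of partitions (PSP) [4] of the entropy function.

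Chan, Al-Bashabsheh and Zhou [5] proved that each merging step can be read off from $n$ minimum norm bases, so that $O(n^2)$ such bases give the hierarchy. Ding, Sadeghi and Rakotoarivelo [6] reduced the work to $O(n)$ parametric submodular minimizations. Even if each of these is charged as a single run of the recent algorithm of Ene and Nguyen [7], the resulting bound is $\tilde O(n^3)$ entropy queries and $\tilde O(n^4)$ other operations. More is known for graphs. Their PSP admits flow algorithms [8], now in almost linear time for polynomially bounded weights [9], and their cuts can be approximated from nearly linearly many cut queries [10].

We show that nearly linearly many queries, and nearly quadratically many other operations, suffice for every source at any fixed relative accuracy. The result is exact when nested clusters are separated by that accuracy. Some such condition is unavoidable, since exact clustering of all sources needs $\Omega(n^2)$ queries. The proofs use only submodularity, and so they apply to the PSP of any normalized submodular function.

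Several ingredients are borrowed. We estimate minimum norm bases by combining load balancing [11] with sampling by binary search [12]. We localize many rooted problems at once in the spirit of isolating cuts [13]. Our sampling of pairs extends the edge sampling of [10]. The pairs drive a cut-matching game [14], with the entropy potential of [15] and the expander decomposition of [16]. The range of the entropies is handled by windowing, as in [17]. The new steps are the bound on wrongly sampled pairs (Theorem 5.2) and the recursion that turns it into error-free merging (Theorem 5.3).

## II. Motivation

Let $V$ consist of two disjoint groups $A$ and $B$ of size $k\ge3$. Let $(\mathsf X_i)_{i\in V}$ be vectors of $k-1$ bits, uniformly distributed subject to summing to zero modulo 2 on each group. Let $\mathsf W$ be an independent uniform bit, and put
$$\mathsf Z_i=(\mathsf X_i,\mathsf W).$$
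Each group has MMI $2$, and every other set of two or more variables has MMI $1$. The clusters are therefore $V$ at thresholds below $1$, and $A$ and $B$ at thresholds in $[1,2)$.

The entropy of fewer than $k$ variables depends only on their number, so small sets reveal nothing about the groups. Nor does the minimum norm base, which is constant by symmetry.

Instead, cut $V$ into sets $L$ and $R$ that both meet both groups, and order each at random. The chain rule divides the $2k-1$ bits shared by $L$ and $R$ among the pairs in $L\times R$:

- the last members of $A$ on the two sides receive $k-1$ bits;
- so do the last members of $B$;
- the first elements of the two sides receive the remaining bit.

A pair drawn with these weights lies within a group with probability at least $1-1/(2k-1)$, and drawing it takes $O(\log n)$ queries.

In general, a graph of such pairs cannot be expected to represent the source faithfully, since sparse cuts of submodular functions are hard to approximate [18]. We will see, however, that the wrong pairs at a cluster grow only with the square root of its size. This is enough to pull large clusters apart. Small clusters will be found by exact computation on small sets.

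## III. Problem formulation

Let $|V|=n\ge2$ and $h(B)=H(\mathsf Z_B)$. We write $I(A;B\mid C)$ for $I(\mathsf Z_A;\mathsf Z_B\mid \mathsf Z_C)$. For a partition $\mathcal P$ of $B\subseteq V$ and $S\subseteq B$, put
$$\Delta_{\mathcal P}(S)=\sum_{C\in\mathcal P}h(S\cap C)-h(S),\qquad \Delta[\mathcal P]=\Delta_{\mathcal P}(B).$$
By submodularity, $\Delta_{\mathcal P}$ is non-negative and non-decreasing. The MMI of $B$, for $|B|\ge2$, is
$$I(B)=\min_{\mathcal P:\,|\mathcal P|\ge2}\frac{\Delta[\mathcal P]}{|\mathcal P|-1}.$$
The *clusters* at threshold $\gamma$ are the maximal sets $B$ with $I(B)>\gamma$. We write $\mathcal P\preceq\mathcal Q$ if $\mathcal P$ refines $\mathcal Q$.

**Proposition 3.1** ([1], [4]). *The clusters at threshold $\gamma$ and the remaining singletons form a partition $\mathcal P_\gamma$ of $V$. It is the finest minimizer of $\sum_{C\in\mathcal P}(h(C)-\gamma)$, and $\mathcal P_{\gamma'}\preceq\mathcal P_\gamma$ for $\gamma'\ge\gamma$.*

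An *$\varepsilon$-approximate hierarchy* is a chain of partitions $\mathcal Q(\gamma)$ with
$$\mathcal P_{(1+\varepsilon)\gamma}\preceq\mathcal Q(\gamma)\preceq\mathcal P_\gamma\qquad\text{for all }\gamma\ge0.\tag{3.1}$$
No variable may be misplaced. Only the threshold at which two variables are joined is approximate.

A *query* returns one value $h(B)$. Real arithmetic and drawing a uniform random number have unit cost. Our algorithm has the following form.

**Algorithm 1 (agglomerative clustering).**

1. Let $\mathcal Q_0$ be the partition into singletons, and $\alpha_0=\infty$.
2. For $t=1,2,\dots$, as long as $\Delta[\mathcal Q_{t-1}]>0$, set
$$\alpha_t=\frac{\min\{\alpha_{t-1},\Delta[\mathcal Q_{t-1}]\}}{1+\varepsilon},\qquad \mathcal Q_t=\mathrm{Fuse}(\mathcal Q_{t-1},\alpha_t).$$
3. Define $\mathcal Q(\gamma)=\mathcal Q_t$ for the largest $t$ with $\alpha_t\ge\gamma$.

The task is to implement Fuse so that it merges every set whose MMI is somewhat above $\alpha_t$, and never merges across the blocks of $\mathcal P_{\alpha_t}$.

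## IV. Preliminaries

### A. Fused variables and total correlation

An *instance* $X$ is a family of disjoint non-empty subsets of $V$, called *atoms*. Each atom is treated as one random variable, whose entropy is stored when the atom is created. The total correlation of $S\subseteq X$ is
$$D(S)=\sum_{i\in S}h(i)-h(S).$$
It is supermodular, non-decreasing, and zero for $|S|\le1$.

For a partition $\mathcal Q$ of $X$ and $X'\subseteq X$, the instance $X'/\mathcal Q$ is obtained by fusing the atoms of $X'$ that share a block. We have
$$D(X/\mathcal Q)=\Delta[\mathcal Q]=D(X)-\sum_{C\in\mathcal Q}D(C).\tag{4.1}$$
Thus neither fusing nor discarding atoms increases the total correlation.

Fix a threshold $\alpha>0$. An instance is *safe* if each atom lies in a block of $\mathcal P_\alpha$. The atoms in a common block then form a *class*. A partition $\mathcal Q$ of $X$ is safe if $X/\mathcal Q$ is safe. Sizes of instances and classes are counted in atoms.

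**Lemma 4.1.**

(a) *The partition of a non-empty safe instance into its $m$ classes has $\Delta\le\alpha(m-1)$. In particular, any set of its atoms with MMI above $\alpha$ lies in one class.*

(b) *If $C\subseteq V$ is covered by the atoms of an instance and meets at least two of them, then the atoms it meets have MMI at least $I(C)$.*

(c) *If $S,C\subseteq X$ intersect and $|C|\ge2$, then $D(S\cup C)-D(S)\ge I(C)\,|C\setminus S|$.*

*Proof.* See Appendix A. ∎

**Proposition 4.1** ([5, Theorem 5.2]). *Over the subsets $S$ of an instance with $|S|\ge2$, the maxima of $I(S)$ and of $D(S)/(|S|-1)$ coincide.*

We also use that the clusters of an instance with $k$ atoms can be computed exactly with $\mathrm{poly}(k)$ queries and operations [1], [5], by deterministic strongly polynomial submodular minimization [19].

### B. Minimum norm base

Write $x(S)=\sum_{i\in S}x_i$.

**Proposition 4.2** ([20]). *Let $f$ be non-decreasing and supermodular on $U$ with $f(\emptyset)=0$, and let $w_i>0$. Let $x$ minimize $\sum_i x_i^2/w_i$ subject to $x(U)=f(U)$ and $x(S)\ge f(S)$ for all $S$. Put $\lambda_i=x_i/w_i$. Then $x(M)=f(M)$ for every upper level set $M$ of $\lambda$.*

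For such an $M$ and any $S\subseteq U$, it follows that
$$f(S)-f(S\cap M)\le f(S\cup M)-f(M)\le x(S\setminus M).\tag{4.2}$$

### C. Expander decomposition

Put $\Lambda=\log_2(2n)$ and $p=n^{-c}$, where $c$ is a sufficiently large constant.

**Proposition 4.3** ([16, Theorem 1.2]). *There is a constant $c_0\ge1$ with the following property. Given $\phi\in(0,1)$ and a simple graph with at most $n$ vertices and $|E|\le2n\Lambda$ edges, one can partition its vertices in time $\tilde O(n/\phi)$ so that, with probability at least $1-p$:*

- *at most $c_0\phi\Lambda^3|E|$ edges join different parts;*
- *for each part $L$ and $S\subseteq L$, at least $\phi\min\{|S|,|L\setminus S|\}$ edges join $S$ to $L\setminus S$.*

The theorem in [16] bounds conductance, which implies this form once isolated vertices are made singleton parts. To get failure probability $p$ on a small non-empty edge set, apply it to $\lceil n/|E|\rceil$ disjoint copies and keep the copy with the fewest cut edges.

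## V. Main results

The notation $\tilde O_\varepsilon(\cdot)$ hides a fixed polynomial in $\log n$ and $1/\varepsilon$. It hides no dependence on the entropies.

**Theorem 5.1.** *For every source and $\varepsilon\in(0,1]$, an $\varepsilon$-approximate hierarchy can be computed, with probability $1-O(1/n)$, using $\tilde O_\varepsilon(n)$ queries and $\tilde O_\varepsilon(n^2)$ other operations.*

In particular, (3.1) determines both the secrecy capacity $I(V)$ and the first merging value $\max_B I(B)$ within a factor $1+\varepsilon$.

**Corollary 5.1.** *Suppose that $I(C)>(1+\varepsilon)I(C')$ whenever $C\subsetneq C'$ are clusters, at any thresholds. Then the exact PSP and its exact critical values can be computed within the same bounds.*

**Proposition 5.1.** *Any algorithm that achieves (3.1) with probability at least $2/3$ needs $\Omega(n+\min\{n,1/\varepsilon\}^2)$ queries, even for finite linear sources.*

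*Proof of the three statements.* See Appendix A. ∎

We obtain the factor $1+8\varepsilon$ for $1/n\le\varepsilon\le1/20$. This suffices after rescaling, because for $\varepsilon<1/n$ the exact algorithm meets the bounds. The parameters are chosen in the following order:
$$\rho=\frac{\varepsilon}{12\Lambda^2},\quad K=\Big\lceil\frac{200\Lambda}{\rho}\Big\rceil,\quad \delta=\frac{\varepsilon}{10K},\quad \phi=\frac{\delta}{12c_0\Lambda^4},$$
$$s=\Big(\frac{10^5\Lambda^4}{\varepsilon\delta\phi}\Big)^2,\quad T=\Big\lceil\frac{12s\Lambda^2}{\varepsilon}\Big\rceil,\quad r=\Big\lceil\frac T\delta\Big\rceil,\quad \eta=\frac{\varepsilon}{4r}.$$
All of them and their reciprocals are $\tilde O_\varepsilon(1)$. Below, safety refers to a fixed $\alpha$, and the subroutines work at a level $\gamma\ge\alpha$.

The first tool estimates the base in Proposition 4.2.

**Lemma 5.1.** *A procedure $\mathrm{Loads}(f,U,w)$ returns, with probability at least $1-p$, numbers $\ell_i$ with $|\ell_i-\lambda_i|\le\frac\eta8\max\{\lambda_i,1\}$ for all $i\in U$. If $w(U)\le10n\,w_{\min}$, it evaluates $f$ only $\tilde O_\varepsilon(1+f(U)/w_{\min})$ times.*

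*Proof.* See Appendix A. ∎

The remaining statements concern an idealized run, in which any failed output of Loads or of Proposition 4.3 is replaced by a valid one. The proof of Theorem 5.1 removes this convention.

The next subroutine shrinks small classes, by discarding or fusing their atoms. It requires $D(X)\le4\gamma n$ and $(1+\varepsilon)\gamma\le\tau\le(2-\varepsilon)\gamma$.

**Algorithm 2: $\mathrm{Sift}(X,\gamma,\tau)$.**

1. Run Loads for $D$ on $X$ with all weights equal to $\gamma$. Set $w_i=(1+\frac32\eta)\gamma\max\{\ell_i,1\}$.
2. Cut $[\tau,\tau+\varepsilon\gamma)$ into $r$ equal half-open intervals. Let $\theta$ be the left end of one that contains $w_i$ for the fewest $i$. Set $X'=\{i:w_i\ge\theta\}$.
3. Start from the pair $(R,U)=(X,X)$. For each pair with $|R|>1$, cut $R$ into two halves. For each half $R'$, run Loads for $f(S)=D(S\cup R')-D(R')$ on $U\setminus R'$ with weights $w$, and continue with the pair $(R',\,R'\cup\{i:\ell_i\ge1-\eta/8\})$.
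4. For each final pair $(\{j\},U)$, compute exactly the clusters at threshold $\gamma$ of the instance $W_j=\{i\in U:w_i\ge w_j/2\}$.
5. Return $X'$ and the finest partition $\mathcal Q$ of $X$ that splits none of these clusters.

**Lemma 5.2.** *Sift makes $\tilde O_\varepsilon(|X|+D(X)/\gamma)$ queries, and its output has the following properties.*

(a) *$D(X)-D(X')\le(\tau+\varepsilon\gamma)(|X\setminus X'|+|X|/r)$ and $|X'|\le(1+2\eta)D(X)/\tau$.*

(b) *Every $C\subseteq X$ with $I(C)>\tau+\varepsilon\gamma$ lies in $X'$ or in a block of $\mathcal Q$.*

(c) *If $X$ is safe with $m\ge1$ classes, then $\mathcal Q$ is safe, and at most $(1-\varepsilon/3)(m-1)$ classes of size at most $s$ keep their size in $X'/\mathcal Q$.*

*Proof.* See Appendix A. ∎

Large classes are handled by the sampling of Section II. Let $L,R,H\subseteq X$ be disjoint with $J=I(L;R\mid H)>0$. Order $L$ and $R$ independently and uniformly at random, and draw $(i,j)\in L\times R$ with probability
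$$I(i;j\mid H\cup L_{<i}\cup R_{<j})/J,\tag{5.1}$$
where $L_{<i}$ is the set of predecessors of $i$. By the chain rule these probabilities sum to one. A draw takes $O(\log n)$ queries: find $i$ by binary search on $I(L_{\le i};R\mid H)$, and then $j$ by binary search on $I(i;R_{\le j}\mid H\cup L_{<i})$.

**Theorem 5.2.** *Let $\mathcal P$ be any partition of $X$, and let $\sigma\ge1$. The probability that $i$ and $j$ lie in different blocks, at least one of which has size at most $\sigma$, is at most*
$$8\Lambda^{3/2}\sqrt\sigma\;\Delta[\mathcal P]/J.$$

*Proof.* See Appendix A. ∎

The sampled pairs are used to cover $X$ by two sets that overlap little and are nearly independent given their overlap.

**Algorithm 3: $\mathrm{Split}(X,\gamma)$, for $N=|X|\ge2$.**

1. Let $G$ be the graph on $X$ with no edges.
2. Decompose $G$ by Proposition 4.3. If a part has more than $2N/3$ atoms, call it $L$. Otherwise let $L$ be a union of parts with $N/3\le|L|\le2N/3$. Set $R=X\setminus L$ and $H=\emptyset$.
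3. While $|H|<2\delta N$:
   - If $I(L\setminus H;R\setminus H\mid H)\le\delta\gamma N$, return $(X_1,X_2)=(L\cup H,R\cup H)$.
   - Otherwise draw $(i,j)$ by (5.1) for $(L\setminus H,R\setminus H,H)$, with fresh orders. Add $i$ and $j$ to $H$, and add the edge $ij$ to $G$ if it is absent.
4. Go to step 2.

**Lemma 5.3.** *Split stops after at most $2N\Lambda$ draws. Its output satisfies $|X_1|+|X_2|\le(1+2\delta)N$ and*
$$D(X)-D(X_1)-D(X_2)+D(X_1\cap X_2)\le\delta\gamma N.\tag{5.2}$$

*Proof.* See Appendix A. ∎

We alternate the two subroutines to depth $K$, by which time each piece is likely to contain a single class.

**Algorithm 4: $\mathrm{Reduce}(X,\gamma,k)$.**

1. If $k=0$ or $|X|\le1$, put all of $X$ in one block and return.
2. Draw $t$ uniformly from $\{0,\dots,T-1\}$ and set $Y=X$. Repeat $t$ times: compute $(Y',\mathcal Q')=\mathrm{Sift}(Y,\gamma,(1+\varepsilon)\gamma)$ and replace $Y$ by $Y'/\mathcal Q'$.
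3. If $|Y|\le1$, let $\mathcal Q$ be its only partition. Otherwise:
   - Compute $(Y_1,Y_2)=\mathrm{Split}(Y,\gamma)$ and $\mathcal Q_1=\mathrm{Reduce}(Y_1,\gamma,k-1)$.
   - Form $\bar Y_2$ from $Y_2$ by fusing the atoms of $Y_1\cap Y_2$ that share a block of $\mathcal Q_1$.
   - Compute $\mathcal Q_2=\mathrm{Reduce}(\bar Y_2,\gamma,k-1)$, and read it as a partition of $Y_2$.
   - Let $\mathcal Q$ be the finest partition of $Y$ that splits no block of $\mathcal Q_1$ or $\mathcal Q_2$.
4. Return the partition of $X$ given by $\mathcal Q$ and one further block for each atom discarded in step 2.

**Theorem 5.3.** *If $D(X)\le4\gamma|X|$, then $\mathrm{Reduce}(X,\gamma,K)$ makes $\tilde O_\varepsilon(|X|)$ queries and returns a partition $\mathcal Q$ with*
$$\Delta[\mathcal Q]\le(1+3\varepsilon)\gamma|X|.$$
*If $X$ is safe, then $\mathcal Q$ is safe with probability at least $1-n^{-7}$.*

*Proof.* See Appendix A. ∎

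After Reduce, so little correlation remains that Sift, run with a slightly larger $\tau$, must shrink the instance. This gives Fuse.

**Algorithm 5: $\mathrm{Fuse}(\mathcal Q,\alpha)$.**

1. Let $X$ be the instance whose atoms are the blocks of $\mathcal Q$, and let $U=\emptyset$. While $D(X)-D(U)>\alpha$, *select* an atom and add it to $U$, as follows. List $X$ with $U$ first, and repeatedly bisect the rest of the list, keeping the half along which $D$ of the prefixes increases more.
2. While $|U|\ge2$:
   - Set $\gamma=\max\{\alpha,D(U)/(4|U|)\}$ and replace $U$ by $U/\mathrm{Reduce}(U,\gamma,K)$.
   - If $\gamma=\alpha$, compute $(U',\mathcal Q')=\mathrm{Sift}(U,\alpha,(1+5\varepsilon)\alpha)$ and replace $U$ by $U'/\mathcal Q'$.
3. Return the finest partition of $V$ that splits no block of $\mathcal Q$ or of a partition returned in step 2.

The number of queries made by Fuse is nearly linear in the number of selected atoms. Fewer than $2n$ sets ever occur as blocks in Algorithm 1, and each is selected at only $O(\Lambda/\varepsilon)$ thresholds. The whole hierarchy therefore costs $\tilde O_\varepsilon(n)$ queries, however widely its critical values are spread.

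## VI. Conclusion

At fixed relative accuracy, the query complexity of info-clustering is linear in the number of variables up to logarithmic factors. The same holds for exact clustering when nested clusters are separated by a fixed ratio. The result is asymptotic: the polynomial in $\log n/\varepsilon$ has large degree, and we have not optimized it. We leave open the correct dependence on $\varepsilon$, a deterministic algorithm, and the effect of errors in the entropy values.

## Appendix A. Proofs of main results

### Proof of Lemma 4.1

(a) Merging the $m$ blocks of $\mathcal P_\alpha$ that meet the instance cannot decrease the objective in Proposition 3.1. Hence $\Delta_{\mathcal P_\alpha}\le\alpha(m-1)$ on their union, and by monotonicity on every subset of that union. If $m\ge2$, the instance therefore has MMI at most $\alpha$. The same applies to any subset of the instance.

(b) A partition of these atoms into $q$ blocks induces a partition of $C$ into $q$ blocks. By monotonicity, its $\Delta$ is at least $(q-1)I(C)$.

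(c) Partitioning $C$ into $C\cap S$ and singletons gives $D(C)-D(C\cap S)\ge I(C)|C\setminus S|$. Now apply supermodularity. ∎

### Proof of Lemma 5.1

Put
$$\kappa=\frac\eta{16},\qquad \beta=\frac1\kappa\ln\frac{2n\,w(U)}{p\,w_{\min}},\qquad q=\Big\lceil\frac{\beta f(U)}{\kappa w_{\min}}\Big\rceil .$$
Start from $\ell=0$, which is correct if $f(U)=0$. Repeat the following $q$ times. Order $U$ by non-increasing $\ell_i$, and let $g_i=f(U_{\le i})-f(U_{<i})$. Draw $i$ with probability $g_i/f(U)$ by binary search, and increase $\ell_i$ by $f(U)/(qw_i)$. This has the stated cost, and each step increases $\beta\ell_i$ by at most $\kappa$.

Fix $a\in U$ and let $A=\{i:\lambda_i\le\lambda_a\}$ and $M=U\setminus A$. For each prefix $S$ of the current order, supermodularity and (4.2) give
$$g(S\cap A)\le f(S\cup M)-f(M)\le\lambda_a w(S\cap A).$$
Let $\Gamma=\sum_{i\in A}w_ie^{\beta\ell_i}$. Since $e^{\beta\ell_i}$ is non-increasing along the order, summation by parts gives $\sum_{i\in A}g_ie^{\beta\ell_i}\le\lambda_a\Gamma$. As $e^z-1\le(1+\kappa)z$ on $[0,\kappa]$, the expected increase of $\Gamma$ in one step is at most $(1+\kappa)\beta\lambda_a\Gamma/q$. At the end, $\mathbb E\,\Gamma\le w(U)e^{(1+\kappa)\beta\lambda_a}$. By Markov's inequality,
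$$\Pr[\ell_a>(1+\kappa)\lambda_a+\kappa]\le p/(2n).$$

Next let $B=\{i:\lambda_i\ge\lambda_a\}$. For each prefix $S$,
$$g(B\setminus S)\ge f(B)-f(B\cap S)\ge x(B\setminus S)\ge\lambda_aw(B\setminus S).$$
Let $\Gamma'=\sum_{i\in B}w_ie^{-\beta\ell_i}$. Summation by parts over suffixes gives $\sum_{i\in B}g_ie^{-\beta\ell_i}\ge\lambda_a\Gamma'$. As $1-e^{-z}\ge(1-\kappa)z$ on $[0,\kappa]$, at the end $\mathbb E\,\Gamma'\le w(U)e^{-(1-\kappa)\beta\lambda_a}$. Hence
$$\Pr[\ell_a<(1-\kappa)\lambda_a-\kappa]\le p/(2n).$$
A union bound over $a$ completes the proof. ∎

### Proof of Lemma 5.2

Let $x$ be the base of Proposition 4.2 for $D$ on $X$ with equal weights. Step 1 ensures
$$(1+\eta)\max\{x_i,\gamma\}\le w_i\le(1+2\eta)\max\{x_i,\gamma\}.\tag{A.1}$$
Consequently $D(S)\le w(S)/(1+\eta)$ for all $S$, and $w(X)\le2D(X)+2\gamma|X|\le10\gamma n$. The function $F(S)=w(S)-D(S)$ is submodular. Let $S_j$ be its smallest minimizer among the sets containing $j$.

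*Localization.* We claim that every pair $(R,U)$ in step 3 satisfies
$$S_j\subseteq U\ \text{ for all }j\in R,\qquad w(U)\le3w(R)/\eta.$$
This holds initially. Consider a half $R'$, with the values $\lambda_i$ of its call to Loads, and put
$$M=R'\cup\{i:\lambda_i\ge1\},\qquad B=\{i:\lambda_i\ge1-\eta/4\}.$$
The new set lies between $M$ and $R'\cup B$. For $j\in R'$, supermodularity and (4.2) give
$$D(S_j)-D(S_j\cap M)\le D(S_j\cup M)-D(M)\le w(S_j\setminus M).$$
So $F(S_j\cap M)\le F(S_j)$, and hence $S_j\subseteq M$. Also,
$$(1-\eta/4)w(B)\le f(B)\le D(B\cup R')\le\frac{w(B)+w(R')}{1+\eta},$$
which gives $w(B)\le2w(R')/\eta$. The claim follows.

Applying (4.2) to $x$ and $M=\{i:x_i\ge x_j\}$ shows in the same way that $x_i\ge x_j$ on $S_j$. By (A.1), $w_i\ge w_j/2$ on $S_j$. Therefore
$$S_j\subseteq W_j,\qquad |W_j|\le6/\eta.$$

*Cost.* A call to Loads made for a half of $(R,U)$ has $f(U\setminus R')\le w(U)\le3w(R)/\eta$ and weights at least $\gamma$. The sets $R$ on each of the $O(\log n)$ levels are disjoint. So steps 1 and 3 make $\tilde O_\varepsilon(w(X)/\gamma)$ queries, and step 4 makes $\tilde O_\varepsilon(|X|)$.

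(a) The intervals in step 2 have length $4\eta\gamma\ge2\eta\theta$. Let $M=\{i:x_i\ge\theta\}\subseteq X'$. Each $i\in X'\setminus M$ has $\theta\le w_i<(1+2\eta)\theta$, so $|X'\setminus M|\le|X|/r$. Hence
$$D(X)-D(X')\le D(X)-D(M)=x(X\setminus M)\le\theta\,(|X\setminus X'|+|X|/r).$$
For $i\in X'$ we have $w_i\ge\tau>(1+2\eta)\gamma$, so (A.1) gives
$$x_i\ge w_i/(1+2\eta).\tag{A.2}$$
Summing over $X'$ and using $x(X')\le D(X)$ bounds $|X'|$.

(b) Suppose $C\not\subseteq X'$, so that $a=\min_{i\in C}x_i<\theta$. If $M=\{i:x_i>a\}$ met $C$, Lemma 4.1(c) would give
$$D(M\cup C)-D(M)>a|C\setminus M|=x(C\setminus M),$$
contrary to (4.2). Thus $x_i=a$ on $C$, and so $w_i\le(1+2\eta)\theta\le\tau+\varepsilon\gamma<I(C)$ on $C$.

Take $j\in C$. If $C\not\subseteq S_j$, Lemma 4.1(c) gives $F(S_j\cup C)<F(S_j)$, which is impossible. So $C\subseteq W_j$, and $C$ lies in a cluster found in step 4.

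(c) Safety follows from Lemma 4.1(a). Let $C$ be a class of size at most $s$ that keeps its size. Then $C\subseteq X'$, and no two of its atoms share a block of $\mathcal Q$. Let $j$ maximize $w_j$ on $C$.

We claim that $F(C)\ge w_j$. Otherwise $B=C\cap S_j$ satisfies
$$F(B)\le F(C)+F(S_j)-F(C\cup S_j)\le F(C)<w_j.$$
Then $D(B)>w(B\setminus\{j\})\ge\gamma(|B|-1)$, which forces $|B|\ge2$. By Proposition 4.1, some subset of $B\subseteq W_j$ has MMI above $\gamma$. Its atoms share a block of $\mathcal Q$, a contradiction.

By (A.2) and $2\eta s\le\varepsilon/24$, it follows that
$$x(C)-D(C)\ge F(C)-2\eta s\,w_j\ge(1-\varepsilon/24)\tau\ge(1+\varepsilon/2)\gamma.$$
The numbers $x(C)-D(C)$ are non-negative for all classes. By (4.1) and Lemma 4.1(a), their sum is at most $\gamma(m-1)$. Since $1/(1+\varepsilon/2)\le1-\varepsilon/3$, the bound follows. ∎

### Proof of Theorem 5.2

By symmetry, it suffices to consider the pairs in which $i$ lies in a block $C$ of size at most $\sigma$ and $j\notin C$. We show that their numerators in (5.1) have expected sum at most $4\Lambda^{3/2}\sqrt\sigma\,\Delta[\mathcal P]$.

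Fix the order of $R$. For $S\subseteq L$ and $C\in\mathcal P$, define
$$\psi_C(S)=\sum_{j\in R\cap C}\big[\Delta_{\mathcal P}(H\cup S\cup R_{\le j})-\Delta_{\mathcal P}(H\cup S\cup R_{<j})\big]\ge0.$$
The sum over all blocks telescopes:
$$\psi(S):=\sum_C\psi_C(S)=\Delta_{\mathcal P}(H\cup S\cup R)-\Delta_{\mathcal P}(H\cup S)\le\Delta[\mathcal P].\tag{A.3}$$

If $i$ and $j$ lie in different blocks, no term $h(\,\cdot\cap C)$ depends on both. The mixed second difference of $\Delta_{\mathcal P}$ in $i$ and $j$ is then that of $-h$, which is their conditional mutual information. So for $i\in C\cap L$, the numerators with $j\notin C$ sum to
$$\big[\psi(L_{\le i})-\psi(L_{<i})\big]+\big[\psi_C(L_{<i})-\psi_C(L_{\le i})\big].\tag{A.4}$$

The first bracket is at most $\Delta_{\mathcal P}(H\cup L_{\le i}\cup R)-\Delta_{\mathcal P}(H\cup L_{<i}\cup R)$. These upper bounds are non-negative, and their sum over all $i\in L$ is at most $\Delta[\mathcal P]$.

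For the second bracket, let $l=|L|$ and $l_C=|C\cap L|$. Let $A_t$ consist of the first $t$ atoms of $L$, and put $z_{C,t}=|C\cap A_t|$. Given $A_t$, the atom in position $t$ is uniform on $A_t$, and the atom in position $t+1$ is uniform on $L\setminus A_t$. The expected sum of the second bracket over $i\in C\cap L$ is therefore
$$\sum_{t=0}^{l-1}\mathbb E\Big[\psi_C(A_t)\frac{l_C-z_{C,t}}{l-t}\Big]-\sum_{t=1}^{l}\mathbb E\Big[\psi_C(A_t)\frac{z_{C,t}}t\Big].$$
Sum this over the blocks of size at most $\sigma$. The terms with $t=0$ total at most $\Delta[\mathcal P]$, and those with $t=l$ are non-positive. For $0<t<l$, the coefficient of $\psi_C(A_t)$ is
$$\frac{l}{t(l-t)}\Big(\frac{t\,l_C}l-z_{C,t}\Big).$$
Let $\xi_t$ be the maximum of zero and the numbers $t\,l_C/l-z_{C,t}$ with $|C|\le\sigma$. By (A.3), the terms with this $t$ total at most $\frac l{t(l-t)}\Delta[\mathcal P]\,\mathbb E\,\xi_t$.

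The positions of $C\cap L$ are a sample of size $l_C\le\sigma$ drawn without replacement. Hoeffding's bound [21] gives $\mathbb E\,e^{u(t\,l_C/l-z_{C,t})}\le e^{u^2\sigma/8}$ for $u>0$. Hence
$$\mathbb E\,\xi_t\le\min_{u>0}\Big(\frac{\ln(n+1)}u+\frac{u\sigma}8\Big)\le\sqrt{\sigma\Lambda}.$$
Finally, $\sum_{0<t<l}\frac l{t(l-t)}\le2\Lambda$. The expected total of (A.4) is thus at most $(2+2\Lambda^{3/2}\sqrt\sigma)\Delta[\mathcal P]$, as required. ∎

### Proof of Lemma 5.3

On return, $X_1\cap X_2=H$ and $|H|<2\delta N$. The left side of (5.2) equals $I(L\setminus H;R\setminus H\mid H)$. It remains to count the draws.

Attach to each atom $v$ a distribution $\mu_v$ on $X$, initially the point mass at $v$. Whenever a new edge $ij$ enters $G$, replace both $\mu_i$ and $\mu_j$ by their average. The sum of the entropies of the $\mu_v$, in nats, starts at $0$ and never exceeds $N\ln N$.

Call a pass through steps 2 and 3 a *round*. We show by induction that a round which makes $q$ draws and does not return increases this sum by at least $q/2$. Such a round has $q\ge\delta N$.

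By induction, $G$ has at most $2N\ln N$ edges at the start of the round. So at most $\delta N/6$ of them join $L$ to $R$. Let $b_v$ be the mass that $\mu_v$ gives, at that time, to the side not containing $v$. For this fixed cut, each past averaging within a side preserved $\sum_vb_v$, and each averaging across it increased the sum by at most $1$. Hence $\sum_vb_v\le\delta N/6$.

The drawn pairs form a matching, and at least $q-\delta N/6$ of them are new edges. For a new edge $ij$, the total variation distance $d$ between $\mu_i$ and $\mu_j$ is at least $1-b_i-b_j$. By Pinsker's inequality, averaging gains entropy at least
$$d^2\ge2d-1\ge1-2(b_i+b_j).$$
The total gain is at least $q-\delta N/2\ge q/2$.

These rounds therefore make at most $2N\ln N$ draws together. The last round makes at most $N/2$. ∎

### Proof of Theorem 5.3

Total correlation never increases along the recursion, so every call to Sift meets its precondition.

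*The bound on $\Delta$.* Put $a_k=(1+4\delta)^k(1+2\varepsilon)\gamma$. We show by induction that $\mathrm{Reduce}(X,\gamma,k)$ returns a partition with $\Delta\le a_k|X|$. This suffices, since $a_K\le e^{0.4\varepsilon}(1+2\varepsilon)\gamma\le(1+3\varepsilon)\gamma$. A return in step 1 has $\Delta=0$.

In step 3, let $H=Y_1\cap Y_2$. For each block $C$ of $\mathcal Q$, superadditivity and supermodularity give
$$\sum_{B\in\mathcal Q_1,\,B\subseteq C}D(B)+\sum_{B\in\mathcal Q_2,\,B\subseteq C}D(B)\le D(C\cap Y_1)+D(C\cap Y_2)\le D(C)+D(C\cap H).$$
Sum over $C$ and use $\sum_CD(C\cap H)\le D(H)$. With (4.1) and (5.2), this yields
$$\Delta[\mathcal Q]\le\Delta[\mathcal Q_1]+\Delta[\mathcal Q_2]+\delta\gamma|Y|\le(1+3\delta)a_{k-1}|Y|.$$

Restoring the atoms discarded by one call to Sift, as separate blocks, increases $\Delta$ by exactly the difference bounded in Lemma 5.2(a). At most $|X|-|Y|$ atoms are discarded in all, and $T/r\le\delta$. So the returned partition has
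$$\Delta\le(1+3\delta)a_{k-1}|Y|+a_0(|X|-|Y|+\delta|X|)\le a_k|X|.$$

*Cost.* Let $N_0$ be the size of the initial instance. The instances at any one depth have total size at most $(1+2\delta)^KN_0\le2N_0$. Moreover,
$$D(\bar Y_2)=D(Y_2)-D(H)+\Delta_{\mathcal Q_1}(H)\le D(Y)-D(Y_1)+\Delta[\mathcal Q_1].$$
Hence $D(Y_1)+D(\bar Y_2)\le D(Y)+2\gamma|Y_1|$. The total correlations at any one depth therefore sum to at most $4(K+1)\gamma N_0$. Lemmas 5.2 and 5.3 give the query bound.

*Safety.* For a safe instance $X$ with $m\ge1$ classes, fix a largest class and call the others *minor*. Define
$$\Phi(X)=\sum_{C\text{ minor}}(1+\ln|C|),\qquad \Psi(X)=|X|^2\Phi(X),$$
with both zero for the empty instance. Then
$$m-1\le\Phi(X)\le\min\{n,(m-1)\Lambda\}.$$
Among all choices of one class to omit from the sum, a largest class gives the least value. So neither potential increases under discarding or safe fusing, and a decrease of $\Phi$ can be bounded below by keeping the omitted class fixed.

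We will prove that steps 2 and 3 satisfy
$$\mathbb E[\Psi(Y_1)+\Psi(Y_2)]\le(1-\rho/20)\Psi(X),\tag{A.5}$$
where the sum is read as zero if $|Y|\le1$.

This implies, by induction on $k$, that the output is unsafe with probability at most $(1-\rho/20)^k\Psi(X)$. For $k=0$, an unsafe output requires $m\ge2$, and then $\Psi\ge1$. For $k>0$, the output is safe if $\mathcal Q_1$ and $\mathcal Q_2$ are. If $\mathcal Q_1$ is safe, then $\bar Y_2$ is safe and $\Psi(\bar Y_2)\le\Psi(Y_2)$. A union bound and (A.5) complete the induction. For $k=K$, the bound is at most $e^{-10\Lambda}n^3\le n^{-7}$.

To prove (A.5), call an instance *ripe* if $m\le1$, or if at least $\varepsilon(m-1)/6$ minor classes have size above $s$.

First, *$Y$ is ripe with probability at least $1/2$.* If an instance is not ripe, Lemma 5.2(c) shows that Sift shrinks at least $\varepsilon(m-1)/6$ minor classes of size at most $s$. Each lowers $\Phi$ by at least $1/s$. So $\Phi$ is multiplied by at most $1-\varepsilon/(6s\Lambda)$. An instance that is not ripe has $1\le\Phi\le n$. Any sequence of sifts thus passes through at most $1+6s\Lambda\ln n/\varepsilon\le T/2$ such instances. The claim follows because $t$ is uniform and independent of the sequence.

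Now condition on a ripe $Y$, with $N$ atoms and $m\ge2$ classes. We show that *with probability at least $1/2$,*
$$\Psi(Y_1)+\Psi(Y_2)\le(1+2\delta-4\rho/9)\Psi(Y).\tag{A.6}$$
Group the class sizes dyadically. This gives $\sigma>s$ and a family $\mathcal A$ of at least $\varepsilon(m-1)/(6\Lambda)$ minor classes with sizes in $(\sigma/2,\sigma]$. Let $\nu$ count the draws of Split that join two different classes, at least one of which is in $\mathcal A$.

Each draw has $J>\delta\gamma N$, and the partition into classes has $\Delta\le\gamma(m-1)$. Apply Theorem 5.2 to each of the at most $2N\Lambda$ draws, conditionally on the past. By the choice of $s$,
$$\mathbb E\,\nu\le\frac{16\Lambda^{5/2}\sqrt\sigma\,(m-1)}\delta\le\frac{96\Lambda^{7/2}\sqrt\sigma\,|\mathcal A|}{\varepsilon\delta}\le\frac{\phi\sigma|\mathcal A|}{1000}.$$
So $\nu\le\phi\sigma|\mathcal A|/500$ with probability at least $1/2$. Assume this, and consider the set $L$ of the last round.

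*Case 1: $|L|\le2N/3$.* Both $Y_1$ and $Y_2$ have at most $(2/3+\delta)N$ atoms. So $|Y_1|^2+|Y_2|^2\le(2/3+\delta)(1+2\delta)N^2\le\frac34N^2$, and (A.6) holds.

*Case 2: $|L|>2N/3$.* Here $L$ is a part of the expander decomposition. For $C\in\mathcal A$, let $\nu_C$ count the draws with exactly one end in $C$. Since $C$ is minor, $|C|\le N/2$, and so $|L\setminus C|>N/6\ge|C\cap L|/3$. Expansion gives $|C\cap L|\le3\nu_C/\phi$.

The atoms of $Y_1\setminus L$ were matched to distinct atoms of $L$ in the last round. Therefore
$$|C\cap Y_1|\le2|C\cap L|+\nu_C\le7\nu_C/\phi.$$
Summing gives $\sum_{C\in\mathcal A}|C\cap Y_1|\le14\nu/\phi\le\sigma|\mathcal A|/16$. So at least half the classes in $\mathcal A$ keep at most $\sigma/8$ atoms in $Y_1$. Each of these vanishes or shrinks by a factor of at least $4$, and so lowers $\Phi$ by at least $1$. Hence
$$\Phi(Y_1)\le\Phi(Y)-|\mathcal A|/2\le(1-\rho)\Phi(Y).$$
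Since $|Y_1|^2\ge\frac49N^2$ and $|Y_1|^2+|Y_2|^2\le(1+2\delta)N^2$, inequality (A.6) holds again.

Inequality (A.6) is trivial when $m\le1$, so overall it holds with probability at least $1/4$. In every case, $\Psi(Y_1)+\Psi(Y_2)\le(1+2\delta)\Psi(Y)$ and $\Psi(Y)\le\Psi(X)$. The left side of (A.5) is thus at most $(1+2\delta-\rho/9)\Psi(X)$. As $\delta\le\rho/40$, (A.5) follows. ∎

### Proof of Theorem 5.1

Consider the idealized run, and suppose for now that every call made by Fuse to Reduce returns a safe partition. We prove by induction on $t\ge1$ that
$$\Delta[\mathcal Q_{t-1}]\le2n\alpha_t,\qquad \mathcal P_{(1+6\varepsilon)\alpha_t}\preceq\mathcal Q_t\preceq\mathcal P_{\alpha_t}.\tag{A.7}$$

The first inequality is clear if $\alpha_t=\Delta[\mathcal Q_{t-1}]/(1+\varepsilon)$. Otherwise $\alpha_t=\alpha_{t-1}/(1+\varepsilon)$. By induction and Lemma 4.1(a),
$$\Delta[\mathcal Q_{t-1}]\le\Delta[\mathcal P_{(1+6\varepsilon)\alpha_{t-1}}]\le(1+6\varepsilon)n\alpha_{t-1}\le2n\alpha_t.$$

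Put $\alpha=\alpha_t$ and consider the loop in step 2 of Fuse. An iteration with $\gamma>\alpha$ starts with $D(U)>8\alpha$ and, by Theorem 5.3, at least halves $D(U)$. Since $D(U)\le2n\alpha$ initially and never increases, there are at most $\Lambda$ such iterations. By Theorem 5.3 and Lemma 5.2(a), an iteration with $\gamma=\alpha$ multiplies $|U|$ by at most
$$\frac{(1+2\eta)(1+3\varepsilon)}{1+5\varepsilon}\le1-\varepsilon.$$
So the loop ends after $O(\Lambda/\varepsilon)$ iterations.

The input of Fuse is safe, because $\alpha_t<\alpha_{t-1}$. All the partitions returned in step 2 are safe, so $\mathcal Q_t\preceq\mathcal P_\alpha$.

For the other refinement, let $C\subseteq V$ have $I(C)>(1+6\varepsilon)\alpha$. After step 1, every unselected atom $B$ satisfies
$$I(B;V\setminus B)=D(X)-D(X\setminus\{B\})\le\alpha.$$
So $C$ cannot meet both $B$ and $V\setminus B$. Thus $C$ either has already been merged into one block or is covered by the atoms of $U$. Fusing preserves this alternative. So does Sift, by Lemmas 4.1(b) and 5.2(b). At the end $|U|\le1$, so $C$ lies in a block of $\mathcal Q_t$. This proves (A.7).

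*Accuracy.* Let $\mathcal Q(\gamma)=\mathcal Q_t$. Since $\alpha_t\ge\gamma$, we have $\mathcal Q_t\preceq\mathcal P_\gamma$. Let $I(C)>(1+8\varepsilon)\gamma$. By the maximality of $t$, or by the stopping rule if $t$ is the last index,
$$I(C)>(1+6\varepsilon)\min\{\alpha_t,\Delta[\mathcal Q_t]\}.$$
If the minimum is $\alpha_t$, then $C$ lies in a block of $\mathcal Q_t$ by (A.7). Otherwise it does so because any set meeting two blocks has MMI at most $\Delta[\mathcal Q_t]$. This is (3.1) with $8\varepsilon$ in place of $\varepsilon$.

*Cost.* Each selection takes $O(\log n)$ queries. An atom $B$ selected at stage $t$ has a marginal contribution above $\alpha_t/(2n)$, so $I(B;V\setminus B)>\alpha_t/(2n)$. If $B$ is selected again at stage $t'$, then (A.7) gives
$$\frac{\alpha_t}{2n}<I(B;V\setminus B)\le\Delta[\mathcal Q_{t'-1}]\le2n\alpha_{t'}.$$
Hence $(1+\varepsilon)^{t'-t}<4n^2$. The blocks of all the $\mathcal Q_t$ form a laminar family of fewer than $2n$ sets, so there are $O(n\Lambda/\varepsilon)$ selections in total. Every stage makes at least one, so this also bounds the number of stages.

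By Lemma 5.2 and Theorem 5.3, a stage with $u$ selections makes $\tilde O_\varepsilon(u)$ queries. The total is $\tilde O_\varepsilon(n)$. The same accounting bounds the number of draws and subroutine calls. Each query, draw or call needs $\tilde O_\varepsilon(n)$ further operations of its own, which gives $\tilde O_\varepsilon(n^2)$.

*Probability.* Up to the first unsafe output, Fuse calls Reduce $O(n\Lambda^2/\varepsilon^2)=O(n^4)$ times. By Theorem 5.3, all outputs are safe with probability $1-O(n^{-3})$. There are $n^{O(1)}$ calls to Loads and to the expander decomposition, with an exponent independent of $c$. For large $c$, the real and idealized runs therefore coincide with probability $1-O(1/n)$. Stopping any run that exceeds the stated bounds makes them hold always. ∎

### Proof of Corollary 5.1

For a cluster $C\ne V$, let $\gamma\ge0$ be the largest MMI of a cluster strictly containing it. Then $C$ is a block of $\mathcal P_{\gamma'}$ for all $\gamma'\in[\gamma,I(C))$. This interval contains $(1+\varepsilon)\gamma$, so $C$ is a block of $\mathcal Q(\gamma)$ by (3.1).

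The computed blocks, the singletons and $V$ thus form a laminar family that contains every block of every $\mathcal P_\gamma$. Query $h$ on its fewer than $2n$ members. Put $g_B(\gamma)=h(B)-\gamma$ for singletons, and otherwise
$$g_B(\gamma)=\min\Big\{h(B)-\gamma,\ \sum_{B'\text{ child of }B}g_{B'}(\gamma)\Big\},$$
breaking ties in favor of the children. This recursion minimizes the objective of Proposition 3.1 over the partitions drawn from the family, and among the minimizers it takes one with the most blocks. That minimizer is $\mathcal P_\gamma$. Each $g_B$ has at most $|B|$ linear pieces, so all breakpoints and partitions are found with $\tilde O(n^2)$ operations. ∎

### Proof of Proposition 5.1

Given a partition of $V$, let the variables in each block equal one uniform bit, independently across blocks. Then (3.1) forces $\mathcal Q(0)$ to be this partition. There are $2^{\Omega(n\log n)}$ partitions, and a query has at most $n+1$ answers. So $\Omega(n)$ queries are needed, also with success probability $2/3$.

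The second bound hides a pair, as in the lower bound of [22] for non-trivial submodular minimization. Let $k=\min\{n,\lfloor1/\varepsilon\rfloor\}$, and assume $k\ge3$. Let $k$ of the variables be pairwise independent linear forms in two independent uniform symbols of a large finite field, and let the others be constant. Measure entropy in symbols. By Proposition 4.1, the largest MMI is $\gamma=(k-2)/(k-1)$. So $\mathcal Q(\gamma)$ must consist of singletons.

Now choose a random pair $\{a,b\}$ among the $k$ variables, and replace $\mathsf Z_b$ by $\mathsf Z_a$. The pair has MMI $1>(1+\varepsilon)\gamma$, so $\mathcal Q(\gamma)$ must join it. The entropy changes only on sets that meet the $k$ variables in exactly $\{a,b\}$. Runs with $q$ queries on the two sources therefore differ with probability at most $q/\binom k2$. Hence $q\ge\frac13\binom k2$. ∎
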